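# The Cost of Not Targeting: Estimating Every Exposure Shift with One Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of shifting an exposure distribution is often estimated by averaging a fitted outcome model over the shifted exposures. Targeted regularization tunes that model to shifts named in advance. We determine what is lost when the shift is named only after training. First, we identify the best possible untargeted method. If the outcome class and the family of shifts are invariant under sign changes in an orthonormal basis, then every learner is matched, at a logarithmic cost in sample size, by one that selects features and refits them without shrinkage. Second, we prove a lower bound for all symmetric convex outcome classes. Third, we find the optimal trade-off between prediction error and causal error for two-layer ReLU networks with $d\ge5$ inputs. Up to logarithms, the best untargeted rate is $n^{-1/4-3/(4d)}$, while a targeted estimator attains $n^{-1/2}$. For these networks, no choice of loss, regularization, prior or ensemble can replace targeting.

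## 1 Introduction

Neural networks are now widely used to estimate causal effects. One fits an outcome model, evaluates it at counterfactual exposures, and averages. *Targeted regularization* (TR) adds a term to the training loss that removes the leading bias of this average for a chosen estimand [17, 20]. Tec, Josey, Mudele and Dominici [21] developed TR for the *shift-response function* (SRF), the mean outcome after a change in the distribution of a continuous exposure [8]. Their first experiment asks whether targeting the shifts improves on a network trained without targeting, and reports that it does.

An experiment compares only the methods that were tried, and the theory of TR gives only sufficient conditions. Neither rules out a better untargeted method. Such a method would be valuable: a model could be trained once on restricted health records and then used for any policy proposed later. For smooth outcome functions in low dimension, undersmoothing provides one [16]. We ask when one exists in general, and what the best untargeted method is otherwise.

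*Contributions.* Theorem 1 reduces untargeted estimation to feature selection. For sign-invariant classes, convex or not, the optimal error is the signal missed by the best data-dependent list of order $n$ features. The proof extracts such a list from an arbitrary learner. Theorem 2 bounds the error from below by Kolmogorov widths for every symmetric convex class. It implies that a convex sign-invariant class allows the root-$n$ rate without targeting exactly when fixed features already suffice.

Theorem 3 treats two-layer ReLU networks of bounded weight, with an unknown propensity score. This class satisfies the Rademacher condition that [21] places on the outcome model. For $d\ge5$ inputs, the worst-case errors are as follows, up to logarithms.

| Method | Error for one fixed shift |
|---|---|
| Any untargeted model with optimal prediction rate | $n^{-(d+3)/(4d+6)}$, its full prediction error |
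| The best untargeted model | $n^{-(d+3)/(4d)}$ |
| A targeted estimator | $n^{-1/2}$ |

**Related work.** The closest predecessor is Bickel and Ritov [4]. They showed that an estimator with the optimal global rate cannot be plugged efficiently into very large families of linear functionals, although it can for smaller ones. We also allow learners that give up the global rate, and we determine how well they can do. Derumigny and Schmidt-Hieber [7] bound the variance of estimators with small bias in white-noise and sparse models. Like them, we use changes of measure and symmetrize the estimator. We know of no earlier reduction of arbitrary learners to feature selection, or determination of the untargeted rate for neural networks.

Positive results for many targets use undersmoothing [16, 22], data-adaptive sieves [19], kernel debiasing [6] or multicalibration [13]. Refitting after selection is classical [3], and our contribution is its optimality. The lower bounds of [1, 11] concern a single target that the estimator knows.

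## 2 Problem Statement: One Outcome Model for Every Exposure Shift

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X$, exposure $A$ and outcome $Y\in[-1,1]$. Write $Z=(X,A)\sim P$ and $\mu(z)=\mathbb E[Y\mid Z=z]$. Inner products and norms are those of $L^2(P)$, assumed separable. The function $\mu$ belongs to a known class $\mathcal M$ whose members satisfy $|\mu|\le1/2$. A supremum over $\mu$ includes all conditional laws of $Y$ with that mean.

**Exposure shifts.** A shift replaces the propensity score $p(a\mid x)$ by a density $\tilde p(a\mid x)$. Its density ratio $w=\tilde p/p$ satisfies $\mathbb E[w\mid X]=1$.

**The estimand of interest.** The SRF is $\psi_w=\langle w,\mu\rangle$, and the effect of the shift is $\psi_w-\mathbb EY=\langle w-1,\mu\rangle$. A *learner* is a possibly randomized estimator $\hat\mu\in L^2(P)$ with
$$\mathbb E\|\hat\mu\|^2\le1\quad\text{for every }\mu\in\mathcal M. \tag{1}$$
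Its plug-in estimate is $\hat\psi_w=\langle w,\hat\mu\rangle$. Every method whose predictions lie in the range of $Y$ is a learner, including ensembles and posterior means of such predictions. Condition (1) excludes storing the sample as tall spikes.

**Comparison with targeted estimation.** If $P$ is known, then $n^{-1}\sum_i(w(Z_i)-1)Y_i$ estimates the effect with root mean squared error at most $\|w-1\|/\sqrt n$. We therefore standardize and call $u=(w-1)/\|w-1\|$ the *direction* of the shift. We take $P$ as known until Section 5. This strengthens the lower bounds, and it makes $n^{-1/2}$ the benchmark for every class.

**Causal identification.** The following conditions make $\psi_w$ the mean outcome when exposures are drawn from $\tilde p$ [8].

**Assumption 2.1 (Unconfoundedness).** The potential outcomes $(Y^a)_a$ are independent of $A$ given $X$, and $Y=Y^A$.

**Assumption 2.2 (Positivity).** The ratio satisfies $w\le M$, where $M\ge3/2$ is a constant.

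Our lower bounds need only shifts with $1/2\le w\le3/2$.

**Multiple shifts.** For a subset $\mathcal U$ of the unit ball of $L^2(P)$, define the *untargeted risk*
$$R_n(\mathcal M,\mathcal U)=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M}\ \sup_{u\in\mathcal U}\ \big(\mathbb E\langle u,\hat\mu-\mu\rangle^2\big)^{1/2}.$$
The supremum over $u$ is outside the expectation. Only one shift is evaluated, and it is fixed before the data are drawn. The learner is simply not told which one.

Let $H=\{u:\mathbb E[u\mid X]=0\}$, and let $\Pi f=f-\mathbb E[f\mid X]$ be the projection onto $H$. Every bounded element of $H$ is a multiple of $w-1$ for some shift with $1/2\le w\le3/2$, and bounded elements are dense in $H$. The family of all shifts therefore has the same risk as the unit ball of $H$. We denote this risk by $R_n(\mathcal M)$.

## 3 Estimating SRFs without Targeting

**Additional notation.** Let $P_f$ be the law of $(Z,Y)$ when $Z\sim P$ and $Y\in\{-1,1\}$ has conditional mean $f(Z)$. Its density with respect to $P_0$ is $1+yf(z)$. We write $\mathbb E_f$ for expectation under samples from $P_f$.

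Fix an orthonormal basis $(\phi_j)$ of $L^2(P)$ and write $f_j=\langle f,\phi_j\rangle$. For a sequence of signs $\epsilon$, put $D_\epsilon f=\sum_j\epsilon_jf_j\phi_j$. A set is *sign-invariant* if every $D_\epsilon$ preserves it. Examples include weighted $\ell_1$ balls of Fourier coefficients in the spirit of Barron [2], Besov balls in wavelet norms, sparse additive models, and models that depend on a few unknown covariates.

### 3.1 Selecting and Refitting Is Optimal

A *selector* uses $n$ observations to output a set of indices $\hat S$, with $\mathbb E|\hat S|\le n/2$ for every $\mu\in\mathcal M$. Define
$$\mathrm{Sel}_n(\mathcal M,\mathcal U)=\inf_{\hat S}\ \sup_{\mu\in\mathcal M}\ \sup_{u\in\mathcal U}\ \Big(\mathbb E\Big[\sum_{j\notin\hat S}|u_j\mu_j|\Big]^2\Big)^{1/2}.$$
The selector pays only for what it misses. It need not estimate any coefficient, and most of its list may be irrelevant.

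**Theorem 1.** *Let $\mathcal M$ and $\mathcal U$ be sign-invariant and let $n\ge2$. Then*
$$R_{2n}(\mathcal M,\mathcal U)\le\mathrm{Sel}_n(\mathcal M,\mathcal U)+n^{-1/2}, \tag{2}$$
$$\mathrm{Sel}_{256n\lceil\log_2n\rceil}(\mathcal M,\mathcal U)\le2R_n(\mathcal M,\mathcal U)+n^{-1/2}. \tag{3}$$

The substance is (3). A learner might achieve small bias through large, rare corrections that reveal little in a typical sample. The proof shows that even such a learner contains a reliable short list of the relevant features.

*Proof.* For (2), select $\hat S$ with one half of the sample. With the other half, put $\hat\mu_j=n^{-1}\sum_iY_i\phi_j(Z_i)$ for $j\in\hat S$, and set all other coefficients to zero. Then $\mathbb E\|\hat\mu\|^2\le\|\mu\|^2+\mathbb E|\hat S|/n\le1$. Given $\hat S$, the error $\langle u,\hat\mu-\mu\rangle$ has mean $-\sum_{j\notin\hat S}u_j\mu_j$ and variance at most $1/n$. This proves (2).

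For (3), fix a learner with worst-case error $R$. We use only its bias and (1), so we may average out its randomization. The selector first rounds each outcome randomly to $\pm1$, preserving its mean. Its observations then have law $P_\mu$. We proceed in three steps.

*Step 1: symmetrizing the learner.* Sign changes of coefficients need not correspond to any transformation of the data. They can nevertheless be simulated at the level of first and second moments, an idea related to the $\chi^2$ comparison of channels [14].

A *block* consists of 128 independent observations $(z_i,y_i)$ from $P_{\mu/8}$ and an independent sequence $(\zeta_j)$ of independent standard normal variables. Write a square-integrable function of one observation as $t(z,y)=t^0(z)+y\,t^1(z)$. Define a function of one block by
$$T_\epsilon t=\int t^0\,dP+\frac1{16}\sum_{i=1}^{128}y_i\,(D_\epsilon t^1)(z_i)+\frac12\sum_j\zeta_j\epsilon_j\,t^1_j. \tag{4}$$
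Its mean is $\int t^0dP+\langle\mu,D_\epsilon t^1\rangle=\mathbb E_{D_\epsilon\mu}t$. Its variance is at most $(\frac12+\frac14)\|t^1\|^2$. On the other hand, $|D_\epsilon\mu|\le1/2$, so
$$\operatorname{Var}_{D_\epsilon\mu}(t)\ge\int(t^1)^2\big(1-(D_\epsilon\mu)^2\big)\,dP\ge\tfrac34\|t^1\|^2 .$$

Thus $T_\epsilon$ is a mean-preserving linear contraction from $L^2(P_{D_\epsilon\mu})$ to the $L^2$ space of a block. A tensor product of Hilbert space contractions is a contraction, so $T_\epsilon^{\otimes n}$ is one too. It preserves means on product functions, and hence on all functions by continuity. It does not depend on $\mu$, because (4) does not and the $L^2$ norms for different $\mu$ are equivalent.

Averaging in $L^2$ over independent uniform signs, define statistics of $n$ blocks and their means:
$$G_j=\mathbb E_\epsilon\big[\epsilon_j\,T_\epsilon^{\otimes n}\hat\mu_j\big],\qquad F_j(\mu)=\mathbb EG_j=\mathbb E_\epsilon\big[\epsilon_j\,\mathbb E_{D_\epsilon\mu}\hat\mu_j\big].$$
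Let $V_j=\mathbb E_\zeta G_j^2$, a function of the $128n$ observations. Jensen's inequality, contraction and (1) give
$$\sum_j\mathbb E_{\mu/8}V_j\le1. \tag{5}$$
If $\mu^{(j)}$ is $\mu$ with its $j$th sign reversed, then $F_j(\mu^{(j)})=-F_j(\mu)$. Moreover, for $u\in\mathcal U$,
$$\sum_ju_j\big(F_j(\mu)-\mu_j\big)=\mathbb E_\epsilon\,\mathbb E_{D_\epsilon\mu}\langle D_\epsilon u,\hat\mu-D_\epsilon\mu\rangle\le R .$$
Since $\mathcal U$ is sign-invariant, it follows that $\sum_j|u_j|\,|F_j(\mu)-\mu_j|\le R$. The deterministic set $S_\mu=\{j:|F_j(\mu)-\mu_j|<|\mu_j|/2\}$ therefore satisfies
$$\sum_{j\notin S_\mu}|u_j\mu_j|\le2R\quad\text{for all }u\in\mathcal U. \tag{6}$$

*Step 2: every feature in $S_\mu$ has a large second moment.* We claim that
$$\mathbb E_{\mu/8}V_j^{1/2}\ge\frac1{8\sqrt n}\quad\text{for }j\in S_\mu, \tag{7}$$
however small $\mu_j$ is. For such $j$ we have $|F_j(\mu)|>|\mu_j|/2>0$. If $|\mu_j|\ge1/(4\sqrt n)$, then (7) follows from $\mathbb EV_j^{1/2}\ge|\mathbb EG_j|$.

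Otherwise, shift the mean of $\zeta_j$ to $-4\mu_j$ in each of the $n$ blocks, and let $\Lambda$ be the likelihood ratio of this change. It depends only on the normal variables, and
$$\mathbb E(\Lambda-1)^2=e^{16n\mu_j^2}-1\le32n\mu_j^2.$$
By (4), the shift changes the mean of every $T_\epsilon t$ exactly as replacing $\mu$ by $\mu^{(j)}$ does. This extends to tensor powers by continuity, so $\mathbb E[G_j\Lambda]=-F_j(\mu)$. Cauchy–Schwarz in the normal variables gives
$$|\mu_j|<2|F_j(\mu)|=|\mathbb E[G_j(\Lambda-1)]|\le\sqrt{32n}\,|\mu_j|\ \mathbb E_{\mu/8}V_j^{1/2},$$
which proves (7).

*Step 3: detecting these features.* Let $\mathsf N$ be the Markov kernel that, independently for each observation, keeps it with probability $1/8$ and otherwise replaces it by a draw from $P_0$. It does not depend on $\mu$, and it turns samples from $P_\mu$ into samples from $P_{\mu/8}$. From $128n$ actual observations, select
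$$\hat S_1=\Big\{j:\ \mathsf NV_j\ge\frac1{128n}\Big\}.$$
By (5), $\mathbb E|\hat S_1|\le128n$.

We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15]. On any product probability space, let $\mathsf S$ keep each coordinate with probability $r$ and otherwise resample it. Then $\|\mathsf Sf\|_q\ge\|f\|_p$ for $f\ge0$, whenever $q<p<1$ and $r\le(1-p)/(1-q)$. With $q=-1$, $p=1/2$ and $r=1/4$, this reads
$$\mathbb E[1/\mathsf Sf]\le(\mathbb Ef^{1/2})^{-2}. \tag{8}$$

For one observation $o$, put
$$\mathsf S(o,\cdot)=\tfrac14\delta_o+\tfrac34P_\mu,\qquad\mathsf K(o,\cdot)=\tfrac12\delta_o+\tfrac78P_0-\tfrac38P_\mu .$$
Since $P_\mu\le\frac32P_0$, $\mathsf K$ is a Markov kernel. Direct substitution gives $\mathsf{SK}=\mathsf N$ and $P_\mu\mathsf K=P_{\mu/8}$. Let both kernels act coordinatewise. For $j\in S_\mu$, apply (8) to $f=\mathsf KV_j$, followed by Jensen's inequality and (7):
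$$\mathbb E_\mu[1/\mathsf NV_j]\le\big(\mathbb E_\mu(\mathsf KV_j)^{1/2}\big)^{-2}\le\big(\mathbb E_{\mu/8}V_j^{1/2}\big)^{-2}\le64n .$$
By Markov's inequality, $\Pr(j\notin\hat S_1)\le1/2$.

Repeat on $\lceil\log_2n\rceil$ disjoint samples and let $\hat S$ be the union of the lists. Both the number of observations used and $\mathbb E|\hat S|$ are at most $128n\lceil\log_2n\rceil$. Each $j\in S_\mu$ is missed with probability at most $1/n$, so
$$\mathbb E\Big[\sum_{j\in S_\mu\setminus\hat S}|u_j\mu_j|\Big]^2\le\|u\|^2\|\mu\|^2/n\le1/n .$$
Together with (6), this proves (3). ∎

Call the basis *adapted* if each $\phi_j$ lies in $H$ or in $H^\perp$. The unit ball of $H$ is then sign-invariant. For this family, the proof shows that Theorem 1 also holds when the selector's loss is the root of its expected missed energy, $\mathbb E\sum_{j\notin\hat S,\,\phi_j\in H}\mu_j^2$.

### 3.2 Lower Bounds for Convex Classes

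The next bounds need no basis. They rest on hiding many small components in the outcome function.

**Lemma 1.** *Let $(f^l,v^l)$, $l\le k$, be independent random pairs of functions. Suppose that $\|f^l\|^2\le\gamma/n$ and that every subsum of the $f^l$ lies in $\mathcal M$. Let $\mathbb E$ refer to data from $P_f^n$, where $f=\sum_lf^l$, and $\mathbb E^{(l)}$ to data from $P_{f-f^l}^n$. Then any function $\Xi$ of $v^l$ and the data satisfies*
$$\mathbb E|\Xi|\le e^{2\gamma/3}\big(\mathbb E^{(l)}\Xi^2\big)^{1/2}.$$
*Under $\mathbb E^{(l)}$, the function $v^l$ is independent of the data.*

*Proof.* The $\chi^2$ divergence of $P_f$ from $P_{f-f^l}$ is $\int(f^l)^2/(1-(f-f^l)^2)\,dP\le4\gamma/(3n)$. The likelihood ratio of the sample therefore has second moment at most $e^{4\gamma/3}$, and Cauchy–Schwarz applies. The last claim holds because $f-f^l$ is independent of $v^l$. ∎

Define the local Kolmogorov width
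$$\mathrm{Kol}_N(r)=\inf_{\mathcal V\subset H,\ \dim\mathcal V\le N}\ \sup_{\mu\in\mathcal M,\ \|\mu\|\le r}\operatorname{dist}(\Pi\mu,\mathcal V).$$
Then $\mathrm{Kol}_N=\mathrm{Kol}_N(1/2)$ is the approximation error of the best $N$ features chosen before seeing the data.

**Theorem 2.** *Let $\mathcal M=-\mathcal M$ be convex, let $r,\delta>0$, and put $k=\lceil r\sqrt n\rceil$. If $\mathrm{Kol}_N(r)>\delta$ for some $N\ge16k^2/\delta^2$, then*
$$R_n(\mathcal M)\ge\frac{\delta}{2\sqrt k}.$$
*In particular, if $N=\lceil16n^{3/2}\rceil$ and $\mathrm{Kol}_N>n^{-1/4}$, then $R_n(\mathcal M)\ge\frac12n^{-1/4}\,\mathrm{Kol}_N$.*

*Proof.* Choose successively $g^1,\dots,g^N\in\mathcal M$ of norm at most $r$, so that each $\Pi g^j$ is farther than $\delta$ from the span of the preceding ones. Gram–Schmidt gives orthonormal $e^1,\dots,e^N\in H$ with $\langle g^j,e^j\rangle>\delta$.

Draw independent uniform indices $J_l$ and signs $\sigma_l$ for $l\le k$. Put $f^l=\sigma_lg^{J_l}/k$, $v^l=\sigma_le^{J_l}$ and $v=\sum_lv^l$. Then $\mathbb E\langle f,v\rangle>\delta$ and $\mathbb E\|v\|^2=k$. Lemma 1 with $\gamma=1$, Bessel's inequality and (1) give
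$$\mathbb E|\langle\hat\mu,v^l\rangle|\le2/\sqrt N\le\delta/(2k).$$
A learner with worst-case error $R$ thus satisfies
$$\delta/2\le\mathbb E\langle f-\hat\mu,v\rangle\le R\,\mathbb E\|v\|\le R\sqrt k .$$
For the last claim, take $r=1/2$, so that $k\le\sqrt n$, and let $\delta$ increase to $\mathrm{Kol}_N$. ∎

When the widths of a convex class decay very slowly, as they do under the curse of dimensionality, no untargeted rate can be much faster than $n^{-1/4}$. Under sign invariance we obtain an exact criterion, proved in Appendix A.

**Corollary 1.** *Let $\mathcal M$ be convex and sign-invariant in an adapted basis. Then $R_n(\mathcal M)=O(n^{-1/2})$ if and only if $\mathrm{Kol}_n=O(n^{-1/2})$.*

## 4 Example: An Unknown Effect Modifier

Theorem 1 suggests that a learner must detect the relevant features but need not estimate them well. Here is a model in which this distinction sets the rate.

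Let $(X,A)$ be uniform on $[0,1]^{n}\times[0,1]$, so that there are $n$ covariates. The functions $\phi_{b,j}=2\cos(\pi a)\cos(\pi jx_b)$, for $b\le n$ and $j\ge1$, are orthonormal and lie in $H$. Fix $\beta>1/2$. Let $\mathcal M$ consist of the functions $\sum_j\theta_j\phi_{b,j}$, where $b$ is unknown and $\sum_jj^{2\beta}\theta_j^2\le c_\beta^2$. The constant $c_\beta\le1$ is small enough that $|\mu|\le1/2$.

**Proposition 1.** *For large $n$, with constants depending only on $\beta$ and $c_\beta$,*
$$c\,n^{-2\beta/(4\beta+1)}\le R_n(\mathcal M)\le C\,(\log n/n)^{2\beta/(4\beta+1)}.$$

This is the exponent of nonparametric *testing* [10]. It lies strictly between the regression exponent $\beta/(2\beta+1)$ and $1/2$, for every $\beta$.

*Proof.* For the upper bound, split the selector's sample into $\lceil C\log n\rceil$ batches of size $n_1\asymp n/\log n$, and put $J=\lceil n_1^{2/(4\beta+1)}\rceil$. In each batch, estimate $t_b=\sum_{j\le J}\mu_{b,j}^2$ by the inner product of the empirical coefficient vectors from its two halves. This estimate is unbiased, with variance at most $C(J/n_1^2+t_b/n_1)$.

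With probability at least $1-1/n$, the medians over batches are all within $C(\sqrt J/n_1+\sqrt{t_b/n_1})$ of their targets. Select the first $\lfloor n/2\rfloor$ frequencies of the covariate with the largest median. If that covariate is correct, the missed energy is $O(n^{-2\beta})$. If it is wrong, then on this event $\|\mu\|^2\le C(\sqrt J/n_1+J^{-2\beta})$. The refitting argument for (2), with a constant-factor change of sample size, gives the upper bound.

For the lower bound, put $J=\lceil n^{2/(4\beta+1)}\rceil$ and $t=c_\beta J^{-\beta-1/2}$. Draw $b$ uniformly, and draw $\theta_j=\pm t$ independently for $j\le J$. For each fixed $b$, the likelihood ratio of the mixture against $P_0^n$ has second moment
$$\mathbb E(1+\langle\theta,\theta'\rangle)^n\le\exp(Jn^2t^4/2)\le2,$$
where $\theta'$ is an independent copy of $\theta$. Let $\hat\mu_{[b]}$ be the projection of $\hat\mu$ onto the span of $(\phi_{b,j})_j$. By Cauchy–Schwarz and (1),
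$$\mathbb E\|\hat\mu_{[b]}\|\le\frac1n\sum_b\big(2\,\mathbb E_0\|\hat\mu_{[b]}\|^2\big)^{1/2}\le\sqrt{2/n}.$$
The mean absolute error in the direction $\mu/\|\mu\|$ is therefore at least $c_\beta J^{-\beta}-\sqrt{2/n}$. ∎

## 5 Main Application: ReLU Networks

Now let $Z\in[0,1]^d$, with $A$ as its last coordinate. The density of $P$ is *unknown* and lies in $[1/\kappa,\kappa]$. No smoothness is assumed for it or for $w$. A *neuron* is a function $(\omega\cdot z-b)_+$ with $|\omega|=1$ and $|b|\le\sqrt d+2$. Let $\mathcal N$ consist of the finite combinations $\mu=\sum_jc_j\nu_j$ of neurons with $\sum_j|c_j|\le1$ and $|\mu|\le1/2$. The number of neurons is unrestricted. Put
$$\varepsilon_{n,N}=n^{-1/4}N^{-3/(4d)} .$$
Constants depend only on $d,\kappa,M$, and $n$ is sufficiently large in terms of these.

**Theorem 3.** *Let $d\ge5$ and $n^{d/(2d+3)}\le N\le n$.*

1. *Let $P$ be uniform, and suppose $\mathbb E\|\hat\mu-\mu\|^2\le4N/n$ for all $\mu\in\mathcal N$. Then there are $\mu\in\mathcal N$ and a shift with $1/2\le w\le3/2$ such that*
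$$\Pr\big(|\hat\psi_w-\psi_w|\ge c\,\varepsilon_{n,N}/\log n\big)\ge c .$$
*With $N=n$, this covers every learner with values in $[-1,1]$. For such learners it also holds, with $N=n$, for the estimate $n^{-1}\sum_i\hat\mu(X_i,\tilde A_i)$ on the training covariates, where the $\tilde A_i\sim\tilde p(\cdot\mid X_i)$ are drawn after training.*

2. *If $N\le cn/\log n$, there is a learner with values in $[-1,1]$, using neither $P$ nor $w$, such that for all $P$, all $\mu\in\mathcal N$ and all shifts,*
$$\mathbb E\|\hat\mu-\mu\|^2\le C\frac Nn\sqrt{\log n},\qquad\mathbb E(\hat\psi_w-\psi_w)^2\le C\varepsilon_{n,N}^2\sqrt{\log n}.$$

3. *An estimator that is also given shifted exposures $\tilde A_i\sim\tilde p(\cdot\mid X_i)$, but neither $P$ nor $w$, can estimate $\psi_w$ with mean squared error at most $C/n$.*

At the smallest $N$ we have $N/n=\varepsilon_{n,N}^2=n^{-(d+3)/(2d+3)}$, the optimal squared prediction error up to logarithms [18]. For the worst shift, a rate-optimal predictor thus gains at most logarithmic factors from averaging. At the other end, the best causal exponent requires a prediction error that decays more slowly than any power of $n$.

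Part 3 is the known balancing argument [9, 12], included for comparison. Parts 2 and 3 are proved in Appendix A. There we also show that for $d\le4$ an untargeted learner has error $O(\sqrt{\log n/n})$, so the polynomial gap begins exactly at $d=5$.

*Proof of part 1.* We build the outcome function from thin oscillating ridges, as in ridgelet analysis [5].

*Step 1: a random ridge.* Put $m=d+2$ and
$$\eta(t)=2^{-m}\sum_{i=0}^m(-1)^i\binom mi(t-i)_+ .$$
This is $2^{-m}$ times the $d$th difference of a hat function. It is therefore supported on $[0,m]$, bounded by $1/4$, and orthogonal to polynomials of degree less than $d$. Its autocorrelation $\rho(t)=\int\eta(t')\eta(t'+t)\,dt'$ is supported on $[-m,m]$ and is orthogonal to the same polynomials.

Let $h\le1/m$ and $B=\sqrt d+1$. Draw $\omega$ uniformly from the sphere and $b$ uniformly from $[-B,B]$, and put
$$g(z)=h\,\eta\big((\omega\cdot z-b)/h\big).$$
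Then $g\in\mathcal N$. Since $g$ is supported on a slab of width $mh$, we have $\|g\|^2\le Ch^3$. For $z,z'$ in the cube,
$$\mathbb E\,g(z)g(z')=\Gamma(z-z'),\qquad\Gamma(z)=\frac{h^3}{2B}\,\mathbb E_\omega\,\rho(\omega\cdot z/h).$$
In particular, $\Gamma(0)=c_1h^3$ with $c_1>0$.

A coordinate of $\omega$ has a density $q$ that is smooth on $[-1/2,1/2]$. For $r=|z|/h\ge2m$, the expectation defining $\Gamma$ equals $r^{-1}\int\rho(t)q(t/r)\,dt$. A Taylor expansion of $q$ shows that this is $O(r^{-d-1})$. Hence
$$|\Gamma(z)|\le Ch^3(1+|z|/h)^{-d-1}. \tag{9}$$
Young's inequality now gives, for every $F\in L^2(P)$,
$$\mathbb E\langle\Pi g,F\rangle^2=\mathbb E\langle g,\Pi F\rangle^2\le Ch^{d+3}\|F\|^2. \tag{10}$$
Also, $\mathbb E\|g-\Pi g\|^2=\iint\Gamma(0,a-a')\,da\,da'\le Ch^4$. Thus $\mathbb E\|\Pi g\|^2\ge c_1h^3/2$ for small $h$.

*Step 2: a sum of ridges that the learner misses.* For a constant $K\ge1$ chosen below, put
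$$h=(KN)^{-1/d},\qquad k=\lceil h^{3/2}\sqrt n\rceil,\qquad s^2=h^3/k .$$
Because $d\ge5$ and $N\le n$, we have $kh\ge h^{5/2}\sqrt n\ge K^{-1/2}$. For large $n$, it follows that
$$\tfrac12h^{3/2}n^{-1/2}\le s^2\le h^{3/2}n^{-1/2}\le\varepsilon_{n,N}^2\le N/n .$$

Let $f=k^{-1}\sum_{l\le k}\sigma_lg^l$, with independent signs $\sigma_l$ and independent copies $g^l$ of $g$. All its subsums lie in $\mathcal N$. We have $\mathbb E\|\Pi f\|^2\ge c_1s^2/2$, and averaging over the signs gives $\mathbb E\|\Pi f\|^4\le Cs^4$. By the Paley–Zygmund inequality,
$$\Pr\big(\|\Pi f\|^2\ge c_1s^2/4\big)\ge p_0, \tag{11}$$
where $p_0>0$ depends only on $d$.

Each summand of $f$ has squared norm at most $Ch^3/k^2\le C/n$. The assumed prediction bound gives $\mathbb E^{(l)}\|\hat\mu\|^2\le8N/n+2c_1s^2\le CN/n$. Lemma 1 with $v^l=\Pi g^l$, together with (10), yields
$$\mathbb E|\langle\hat\mu,\Pi f\rangle|\le C\big(h^{d+3}N/n\big)^{1/2}\le CK^{-1/2}s^2, \tag{12}$$
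with $C$ independent of $K$. Fix $K$ so large that $|\langle\hat\mu,\Pi f\rangle|\le c_1s^2/8$ with probability at least $1-p_0/3$.

*Step 3: turning the missed component into a shift.* At each $z$, the value $f(z)$ is a sum of independent centered terms. Their total variance is $c_1s^2$, and each is bounded by $h/k=s/\sqrt{kh}\le K^{1/4}s$. The function $f$ is also 1-Lipschitz. Bernstein's inequality on a grid of mesh $1/n$ gives $\|f\|_\infty\le C_1s\log n$ with probability at least $1-p_0/3$. When this holds,
$$w_\pm=1\pm\frac{\Pi f}{4C_1s\log n}$$
are density ratios of shifts, with values in $[1/2,3/2]$. Their plug-in errors differ by
$$\frac{\langle\hat\mu,\Pi f\rangle-\|\Pi f\|^2}{2C_1s\log n}.$$
With probability at least $p_0/3$, the bound on $\|f\|_\infty$ holds and this difference has magnitude at least $c_1s/(16C_1\log n)$. Hence, for some fixed realization of $f$ and one of its two shifts, the error is at least $c_1s/(32C_1\log n)$ with probability at least $p_0/6$. Since $s\ge c\,\varepsilon_{n,N}$, the first claim follows.

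*Step 4: evaluation on the training covariates.* Let $N=n$ and $|\hat\mu|\le1$. Write $\langle F,F'\rangle_n=n^{-1}\sum_i\int FF'(X_i,a)\,da$. Given the fit and the data, the sampled estimate has mean $\langle w,\hat\mu\rangle_n$ and standard deviation at most $n^{-1/2}=o(s/\log n)$. It therefore suffices to prove (12) for $\langle\cdot,\cdot\rangle_n$.

We have $\langle\hat\mu,\Pi g^l\rangle_n=\langle\Pi\hat\mu,g^l\rangle_n$ and $|\Pi\hat\mu|\le2$. By (9),
$$\mathbb E^{(l)}\langle\hat\mu,\Pi g^l\rangle_n^2\le\frac4{n^2}\sum_{i,i'}\mathbb E\iint|\Gamma(X_i-X_{i'},a-a')|\,da\,da'\le C\Big(h^{d+3}+\frac{h^4}n\Big).$$
Since $h^d=1/(Kn)$, the second term is at most the first once $h\le1/K$. Lemma 1 gives (12) again. ∎

## 6 Discussion and Limitations

For the network class above, some step that uses the shift is necessary for root-$n$ estimation. This also bears on the Bayesian extension suggested in [21]: if the prior ignores the shift, its posterior mean is subject to Theorem 3. When a model must be released before the policy is known, the optimal learners constructed here include a wide linear layer fitted without regularization.

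Our lower bounds are worst-case statements. The difficult outcome function and shift may depend on $n$ and on the learner. The bounds do not conflict with TR for a short list of shifts given in advance. Cutoff shifts, which create a point mass, fall outside Assumption 2.2, and we have not treated unbounded counts.

Theorem 1 assumes that $P$ is known. We do not address the computational cost of its selector or of the network fit in Theorem 3, and logarithmic gaps remain. We have not determined whether Theorem 1 extends to every symmetric convex class when a learned subspace replaces the list of features. Theorem 2 gives only a lower bound in that generality.

## A Additional proofs

**Proof of Corollary 1.** Refitting on a fixed subspace, as in the proof of (2), gives $R_n(\mathcal M)\le\mathrm{Kol}_{\lfloor n/2\rfloor}+n^{-1/2}$.

Conversely, suppose $R_n(\mathcal M)<Bn^{-1/2}$. Take $k=\lceil16B^2\rceil$, $r=k/\sqrt n$, $\delta=r/2$ and $N=64n$. Theorem 2 forces $\mathrm{Kol}_N(r)\le r/2$. Choose $\mathcal V$ of dimension at most $N$ for which the supremum defining this width is less than $r/\sqrt2$. Let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V$, and let $S=\{j:\|\Pi_{\mathcal V}\phi_j\|^2\ge1/2\}$. Then $|S|\le2N$.

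Suppose some $\mu\in\mathcal M$ has $\sum_{j\notin S,\,\phi_j\in H}\mu_j^2>r^2$. Convexity and sign invariance allow us to erase its other coefficients and shrink the rest. This gives $f\in\mathcal M\cap H$ of norm $r$ with no coefficients in $S$. But then
$$\mathbb E_\epsilon\operatorname{dist}(D_\epsilon f,\mathcal V)^2=\sum_jf_j^2\big(1-\|\Pi_{\mathcal V}\phi_j\|^2\big)\ge r^2/2,$$
a contradiction. Hence $\mathrm{Kol}_{128n}\le k/\sqrt n$, and monotonicity of the widths finishes the proof. ∎

**Proof of Theorem 3, part 2.** Divide the cube into cells of side $h=1/\lceil N^{1/d}\rceil$. Let $\mathcal V$ be the space of functions that are affine on each cell, so that $\dim\mathcal V\le CN$. We fit a network modulo $\mathcal V$ on the first half of the sample and a correction in $\mathcal V$ on the second half. Put $\tau=h^{3/2}\sqrt{\log n/n}$. Then
$$c/n\le\tau\le\varepsilon_{n,N}^2\sqrt{\log n}\le(N/n)\sqrt{\log n}.$$
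By taking the constant in $N\le cn/\log n$ small, we may assume that $nh^d$ exceeds a large multiple of $\log n$.

*Step 1: the network.* Put $\ell=\lfloor c_2nh^d\rfloor$ for a small constant $c_2$. With probability at least $1-1/n$, every cell contains at least $(d+2)\ell$ points of the first half. If this fails, set $\hat f=0$. Otherwise, group the first $(d+2)\ell$ points of each cell into $\ell$ groups of size $d+2$. There are $L=\ell h^{-d}\asymp n$ groups in all. Condition on the cell memberships. The points are then independent, and those in a cell $Q$ have law $P_Q=P(\cdot\mid Q)$.

For a group $I$ in a cell with center $z_Q$, define
$$D_I(f)=\det\big[\,1,\ (Z_i-z_Q)/h,\ f(Z_i)\,\big]_{i\in I}.$$
This is linear in $f$, vanishes on affine functions, and is bounded by $C\max_{i\in I}|f(Z_i)|$. Define $D_I(Y)$ and $D_I(\xi)$ in the same way, where $\xi_i=Y_i-\mu(Z_i)$.

Choose $\hat f\in\mathcal N$ to minimize $\sum_I(D_I(Y)-D_I(f))^2$ to within 1. With $\Delta=\hat f-\mu$, we obtain
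$$\sum_ID_I(\Delta)^2\le2\sum_ID_I(\xi)D_I(\Delta)+1. \tag{13}$$

For a neuron $\nu$, we have $D_I(\nu)=0$ unless its hyperplane meets the cell of $I$. That happens for at most $ChL$ groups, and for these $|D_I(\nu)|\le Ch$. Hoeffding's inequality on a $1/n$-net of the neuron parameters gives
$$\mathbb E\sup_\nu\Big|\frac1L\sum_ID_I(\xi)D_I(\nu)\Big|\le C\tau,$$
$$\mathbb E\sup_{\nu,\nu'}\Big|\frac1L\sum_I\big(D_I(\nu)D_I(\nu')-\mathbb E[D_I(\nu)D_I(\nu')]\big)\Big|\le C\tau .$$
For deterministic $f$, let $\mathcal Q(f)=L^{-1}\sum_I\mathbb ED_I(f)^2$. Since $\Delta$ is a combination of neurons of total weight at most 2, these bounds and (13) imply $\mathbb E\mathcal Q(\Delta)\le C\tau$.

Expanding the determinants gives Andréief's identity: $\mathbb ED_I(f)^2$ is $(d+2)!$ times the Gram determinant of the column functions in $L^2(P_Q)$. That determinant is the Gram determinant of $(1,(z-z_Q)/h)$ times the squared distance of $f$ from the affine functions. The first factor is at least $c$ by the density bounds. Since $P(Q)\le\kappa h^d$, summing over cells gives $\mathcal Q(f)\ge c\operatorname{dist}(f,\mathcal V)^2$. Including the failure event,
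$$\mathbb E\operatorname{dist}(\hat f-\mu,\mathcal V)^2\le C\tau. \tag{14}$$

*Step 2: the linear layer.* Let $\hat\Pi$ denote least squares on $\mathcal V$ with the second half of the sample. Define $\hat\mu$ by clipping $\hat f+\hat\Pi(Y-\hat f)$ to $[-1,1]$.

Choose an orthonormal basis of $\mathcal V$ whose elements are supported on single cells. They are bounded by $Ch^{-d/2}$. Bernstein's inequality for the entries of the empirical Gram matrix shows that this matrix is at least half the identity, on an event $\mathcal E$ of probability at least $1-1/n$.

Let $e$ be the component of $\mu-\hat f$ orthogonal to $\mathcal V$, and put $e^*=\hat\Pi e-e$. On $\mathcal E$, the unclipped fit equals $\mu+\hat\Pi\xi+e^*$. Moreover, $\|\hat\Pi e\|^2$ is at most twice the empirical mean of $e^2$. Since $e$ is independent of the second half, (14) gives
$$\mathbb E[\|e^*\|^21_{\mathcal E}]\le C\,\mathbb E\|e\|^2\le C\tau.$$

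On $\mathcal E$, for every $F\in L^2(P)$, we can write $\langle F,\hat\Pi\xi\rangle=\sum_ia_i\xi_i$, where the $a_i$ depend only on $F$ and the design, and $\sum_ia_i^2\le C\|F\|^2/n$. We use this three times.

- Taking $F=w$ gives $\mathbb E[\langle w,\hat\Pi\xi\rangle^21_{\mathcal E}]\le C/n$.
- Summing over the basis gives $\mathbb E[\|\hat\Pi\xi\|^21_{\mathcal E}]\le CN/n$.
- Evaluation at a vertex of a cell has a representer in $\mathcal V$ of squared norm at most $Ch^{-d}$. By Hoeffding's inequality, $\|\hat\Pi\xi\|_\infty\le1/2$ except with probability $1/n$.

On the last event, $\mu+\hat\Pi\xi$ takes values in $[-1,1]$. Clipping is 1-Lipschitz, so $|\hat\mu-\mu-\hat\Pi\xi|\le|e^*|$ pointwise. The exceptional events contribute $O(1/n)$ because $\hat\mu$ is bounded. Therefore
$$\mathbb E\|\hat\mu-\mu\|^2\le C(N/n+\tau),\qquad\mathbb E\langle w,\hat\mu-\mu\rangle^2\le C(1/n+\tau).\qquad∎$$

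**The case $d\le4$.** Use Step 2 alone, with $\hat f=0$ and $N\asymp n/\log n$. On $\mathcal E$ we then have $e^*=\hat\Pi\mu-\mu$. For a neuron $\nu$, the function $\hat\Pi\nu-\nu$ is supported on cells of total probability at most $Ch$. Its expected squared norm on $\mathcal E$ is at most $C\operatorname{dist}(\nu,\mathcal V)^2\le Ch^3$. Cauchy–Schwarz gives $\mathbb E[\langle w,\hat\Pi\nu-\nu\rangle^21_{\mathcal E}]\le Ch^4$, and the same bound holds with $|\hat\Pi\nu-\nu|$ in place of $\hat\Pi\nu-\nu$. By Minkowski's inequality over the neurons of $\mu$, the root mean squared error is $O(n^{-1/2}+h^2)=O(\sqrt{\log n/n})$. ∎

**Proof of Theorem 3, part 3.** Choose $\gamma\in[0,M]^n$ to minimize
$$\mathrm{Imb}(\gamma)=\sup_\nu\Big|\frac1n\sum_i\big(\gamma_i\nu(Z_i)-\nu(X_i,\tilde A_i)\big)\Big|,$$
where $\nu$ ranges over neurons, and report $n^{-1}\sum_i\gamma_iY_i$. Its error is at most
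$$\Big|\frac1n\sum_i\gamma_i\xi_i\Big|+\mathrm{Imb}(\gamma)+\Big|\frac1n\sum_i\mu(X_i,\tilde A_i)-\psi_w\Big| .$$
The weights do not use the outcomes, so the first term has second moment at most $M^2/n$. The last term has second moment at most $1/n$. The middle term is at most its value at $\gamma_i=w(Z_i)$. That value is the supremum of a centered empirical process over a bounded class that is Lipschitz in finitely many bounded parameters. Its second moment is $O(1/n)$ by Dudley's entropy bound. ∎
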